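# Natural Price Adjustment at High Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** A price-adjustment process is natural if each seller sets its price using only its own past prices and excess demands. Goktas, Chura, Guneri, and Greenwald proved that mirror extragradient solves Bregman-continuous variational inequalities (VIs) satisfying the Minty condition in $O(1/\varepsilon^2)$ iterations. They deduced the same rate for price adjustment in variationally stable economies of bounded elasticity. We improve the latter guarantee exponentially. In the same economies, with $m$ commodities, a deterministic natural process reaches an $\varepsilon$-solution in $O(m^2\log^2(m/\varepsilon))$ rounds and stays there. The elasticity enters only inside the logarithm, and any modulus of continuity can replace it. We also show that the speedup is special to economies. For Minty VIs on a box, every randomized natural method needs $\tilde\Omega(1/\varepsilon^2)$ rounds, even in dimension $O(\log^3(1/\varepsilon))$, where centralized methods need only polylogarithmically many.

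## 1 Introduction

Walras pictured a market that finds its equilibrium through sellers who each watch one commodity. Arrow and Hurwicz [2] identified conditions under which his tâtonnement process is stable, and Scarf [17] showed that some condition is needed. Later work asked how long adjustment takes. Tâtonnement converges at a polynomial rate under weak gross substitutes [8], whereas no process does so in all economies [16].

Goktas, Chura, Guneri, and Greenwald [11] approach this question through VIs. Their Theorem 3.1 shows that mirror extragradient finds an $\varepsilon$-strong solution in $O(1/\varepsilon^2)$ iterations under the Minty condition. Their Theorem 4.10 applies it to economies that are variationally stable on the simplex, a class that includes those satisfying the weak axiom of revealed preference (WARP). With elasticity at most $\ell$, and demand and supply at most $B$, their bound is $O(m^2\ell^2B^2/\varepsilon^2)$ rounds.

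This bound is exponential in the number of digits of accuracy. Anagnostides, Farina, Sandholm, and Zhang [1] have since solved Lipschitz Minty VIs in time polynomial in the dimension and $\log(1/\varepsilon)$. Their ellipsoid method, however, needs a center that observes the entire operator. We determine whether such precision is available without a center. Appendix A discusses further related work.

### 1.1 A Communication Framework for Natural Processes

A seller can learn about other markets only through its own excess demand, so the issue is whether information can flow in every direction.

In a VI on a box it need not. We construct operators in which it flows one way, and that obstruction forces the rate $1/\varepsilon^2$.

In an economy, homogeneity removes the obstruction. A seller who posts a very high price moves relative prices close to a vertex of the simplex, whatever the others do. Every excess demand then stops responding to the other prices. Any seller who has seen its excess demand vary can detect this. The remaining sellers have seen nearly constant excess demand, and we show that they can be treated as one composite commodity.

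### 1.2 Technical Contributions

**Variational Inequalities.** The rate of [11, Theorem 3.1] is optimal among natural methods up to logarithmic factors, already in polylogarithmic dimension (Theorem 1). Together with [1], this separates natural and centralized methods exponentially.

**Walrasian Economies.** Our main result (Theorem 2) is a natural process for all continuous variationally stable economies. Under the hypotheses of [11, Theorem 4.10], it lowers the number of rounds from
$$O(m^2\ell^2B^2/\varepsilon^2)\qquad\text{to}\qquad O\big(m^2\log^2(m+\ell+B+1/\varepsilon)\big).$$
The guarantee concerns the last iterate instead of the best one. The process also avoids the projection onto the simplex used in that theorem, which couples the sellers' updates. It does post very unequal prices, and Theorem 3 shows that every natural process this fast must do so.

## 2 Preliminaries

**Notation.** We write $[m]=\{1,\dots,m\}$, $\Delta_m$ for the unit simplex, and $e_j$ for its vertices. An unmarked norm is Euclidean. For $A\subseteq[m]$, let $x(A)=\sum_{j\in A}x_j$. For non-zero $p\in\mathbb R^m_+$, let $\hat p=p/\|p\|_1$. The triangle inequality gives
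$$\|\hat p-\hat q\|_1\le 2\|p-q\|_1/\|p\|_1.\tag{1}$$

**Centroids.** Grünbaum [12] proved that a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

**Fixed points.** We use Babichenko's randomized query lower bound [4]. There are constants $\lambda,\varepsilon_0,\gamma>0$ such that the following holds for all large $d$. For every randomized algorithm making at most $2^{\gamma d}$ value queries, there is a map $\phi:[0,1]^d\to[0,1]^d$, $\lambda$-Lipschitz in the sup norm, on which the algorithm finds $y$ with $\|\phi(y)-y\|_\infty\le\varepsilon_0$ with probability at most $1/4$.

## 3 Variational Inequalities

### 3.1 Solution Concepts

A VI consists of a compact convex set $\mathcal X\subseteq\mathbb R^m$ and an operator $f:\mathcal X\to\mathbb R^m$. A point $x$ is an **$\varepsilon$-strong solution** if
$$\operatorname{gap}_f(x):=\max_{x'\in\mathcal X}\langle f(x),x-x'\rangle\le\varepsilon .$$
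A point $x^*\in\mathcal X$ is a **Minty solution** if $\langle f(x),x-x^*\rangle\ge0$ for all $x\in\mathcal X$. The **Minty condition** says that one exists.

### 3.2 Natural First-Order Methods

Let $\mathcal X=[-1,1]^m$. A method generating $x^{(1)},x^{(2)},\dots$ is **natural** if each $x_j^{(t+1)}$ is a function of $(x_j^{(s)},f_j(x^{(s)}))_{s\le t}$. These functions are arbitrary and may depend on $j$. In a **randomized** natural method they may also depend on a shared random seed.

Mirror extragradient with the Euclidean kernel is natural. For $1$-Lipschitz $f$, [11, Theorem 3.1] bounds its best gap after $T$ rounds by $O(m/\sqrt T)$. The next theorem matches this up to logarithmic factors. Its proof is in Appendix B.

**Theorem 1 (Optimality of Mirror Extragradient among Natural Methods).** *There is a constant $c>0$ such that for every large $T$ there is a dimension $m=O(\log^3T)$ with the following property. For every randomized natural method on $[-1,1]^m$ there is a $1$-Lipschitz operator $f$, with $\|f\|_\infty\le1$ and a Minty solution in $[-\frac12,\frac12]^m$, such that with probability at least $1/2$,*
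$$\min_{t\le T}\operatorname{gap}_f(x^{(t)})\ge\frac{c}{\sqrt T\,\log^5T}.$$

The construction starts from a hard fixed-point problem of size $\varepsilon$, which violates the Minty inequality by only $\varepsilon^2$. A chain of further blocks of coordinates repays this deficit by betting on hidden signs. No block observes anything that depends on its own signs. The deficit is therefore nearly a supermartingale, and it grows to order one with probability only $O(\varepsilon^2)$ per round.

## 4 Walrasian Economies

### 4.1 Variationally Stable Economies

An **economy** has $m\ge2$ commodities and an excess demand function $z:\mathbb R^m_+\setminus\{0\}\to\mathbb R^m$ that is homogeneous of degree $0$. It is **variationally stable** if $(\Delta_m,-z)$ has a Minty solution $p^*$, that is,
$$\langle z(p),p^*-p\rangle\ge0\qquad\text{for all }p\in\Delta_m .$$
We use the error measure of [11, Theorem 4.10],
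$$\operatorname{gap}(p):=\max_j z_j(p)-\langle z(p),\hat p\rangle .$$
Under **Walras' law**, $\langle z(p),p\rangle=0$ for all $p$, the inequality $\operatorname{gap}(p)\le\varepsilon$ says exactly that $p$ is an $\varepsilon$-Walrasian equilibrium.

Let $\delta:(0,1]\to(0,1]$ satisfy $\delta(s)\le s$. An economy is **$\delta$-continuous** if $\|z\|_\infty\le1$ and, for all $s\in(0,1]$ and $p,q\in\Delta_m$,
$$\|p-q\|_1\le\delta(s)\implies\|z(p)-z(q)\|_\infty\le s .$$
After rescaling $z$, every economy that is continuous on $\Delta_m$ is $\delta$-continuous for some $\delta$.

As in [11], a price-adjustment process on $\mathbb R^m_+$ is **natural** if $p_j^{(t+1)}$ depends only on $(p_j^{(s)},z_j(p^{(s)}))_{s\le t}$. Its cost is the number of rounds, each of which is one evaluation of $z$. All proofs for this section are in Appendix C.

### 4.2 The Cutting-Plane Extratâtonnement Process

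Given $\varepsilon\in(0,1]$, set
$$\alpha=\tfrac12\delta(\varepsilon/8),\qquad \theta=\frac{\alpha\varepsilon}{20},\qquad n=\Big\lceil\frac{4m}{\delta(\theta)}\Big\rceil,\qquad N=m+\lceil3m\ln(1/\theta)\rceil .\tag{2}$$
Then $\alpha\le1/16$ and $m/n\le\theta/4$. Put $c_j=z_j(e_j)$ and $\kappa_j=\lfloor nc_j\rfloor$, and call $b_j=n^{\kappa_j}$ the **base price** of seller $j$.

We have $|\kappa_j|\le K$ with $K=n$. If Walras' law is known to hold, then every $c_j$ is zero and we take $K=0$. Let $R=n^{K+2}$.

#### 4.2.1 Communication through Prices

A **background** is a vector $q\in[1/R,R]^m$. It **rouses** seller $j$ if $|z_j(q)-c_j|>3\theta$.

A **slot** over $q$, with listener $j$ and sender $k\ne j$, lasts two rounds.

- The listener posts $q_j$ and then $nR$.
- The sender posts $q_k$ twice to send $0$, or $n^2R$ twice to send $1$.
- Every other seller $i$ posts $q_i$ twice.

The listener decodes $1$ if its two observations differ by at most $2\theta$, and $0$ otherwise. Neither party needs the other's identity, and having no sender is the same as sending $0$.

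**Lemma 1 (Prices Carry Bits).** *If $q$ rouses $j$, then $j$ decodes correctly, whoever the sender is.*

The process opens with three steps.

1. *Calibration.* The vectors $e_1,\dots,e_m$ are posted, so seller $j$ learns $c_j$. This step is omitted when $K=0$.
2. *Election.* The vector $b$ is posted, and the sellers it rouses become candidates. For $j=1,\dots,m$ there follows a slot over $b$ with listener $j$, in which the leader sends $1$ if there already is one. A candidate who decodes $0$ in its own slot becomes the **leader**.
3. *Registration.* Each seller sends $\kappa_j$ in an upward pass, defined next.

A **quote** is a number in $[1/R,R]$ with two significant base-$n$ digits. All messages have one fixed length of $O(\log n)$ bits. This suffices for a quote, a seller's name, or an integer in $[-n,n]$ with one extra bit.

In an **upward pass**, each seller in turn has a window of slots over $b$ in which it sends one message. The leader listens in all windows but its own.

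The leader maintains a set $S$ of **members**, initially itself alone. The sellers in $A=[m]\setminus S$ are **outsiders**. Each seller $i$ stores numbers $q_i^1,\dots,q_i^m$, all initially $b_i$.

In a **downward pass**, each seller $j$ in turn listens during a window of slots over $q^j=(q_i^j)_{i\in[m]}$. If $j$ is a member other than the leader, the leader sends the bits $0,1$ and then a message. Otherwise it sends nothing. A seller accepts a message only if its first two decoded bits differ.

A **trial** has four steps.

1. In a downward pass, the leader gives each member $j$ a quote $r_j$. It also chooses its own. Any other seller who accepts no message sets $r_j=b_j$.
2. The vector $r$ is posted.
3. In an upward pass, each seller reports $\lfloor nz_j(r)\rfloor$ and whether $r$ roused it.
4. The leader may **admit** one roused outsider $a$. In a downward pass it sends the members the name $a$, or a blank. After the pass, if $a$ was named, each member $i$ sets $q_i^a\leftarrow r_i$, and then $a$ joins $S$.

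**Lemma 2 (Messages Are Delivered).** *If there is a candidate, exactly one leader is elected, all messages are decoded correctly, and no outsider accepts a message. If there is none, $r=b$ in every trial. The opening and each trial take a fixed number, $O(m\log n)$, of rounds.*

After a trial, the leader thus knows $r$ and the rounded vector $\bar z(r)=\lfloor nz(r)\rfloor/n$.

#### 4.2.2 Merging the Outsiders

The leader cannot change the outsiders' relative prices. Define a linear map $\pi$ by
$$(\pi x)_j=x_j\quad(j\in S),\qquad(\pi x)_j=x(A)\,\frac{b_j}{b(A)}\quad(j\in A).$$
It maps $\Delta_m$ into itself and is non-expansive in $\|\cdot\|_1$. A trial vector $r$ **implements** $x\in\Delta_m$ if $\|\hat r-\pi x\|_1\le\delta(\theta)$.

**Lemma 3 (Outsiders Act as One Commodity).**

*(a) For every $x\in\Delta_m$, the leader can compute quotes that implement $x$.*

*(b) If $h\in[-1,1]^m$ and $|h_j-c_j|\le3\theta$ for all $j\in A$, then $\langle h,\pi x\rangle\ge\langle h,x\rangle-7\theta$ for all $x\in\Delta_m$.*

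#### 4.2.3 Convergence

After the opening, the process runs exactly $2N$ trials, directed by Algorithm 1. From then on, each seller posts its price from the last trial.

> **Algorithm 1: Cutting-Plane Extratâtonnement (the leader's rule)**
>
> Set $C\leftarrow\Delta_m$. Repeat up to $N$ times:
> 1. Let $x$ be the centroid of $C$. Run a trial $r$ implementing $x$, and admit nobody.
> 2. Choose $i\in\arg\max_j\bar z_j(r)$. If $\bar z_i(r)-\langle\bar z(r),\hat r\rangle\le\varepsilon-\theta$, **stop**: use $r$ in all remaining trials and admit nobody.
> 3. Run a trial $r'$ implementing $y=(1-\alpha)x+\alpha e_i$. If it rouses an outsider, admit one.
> 4. If it rouses no outsider, set $C\leftarrow\{v\in C:\langle\bar z(r'),v-x\rangle\ge0\}$.

The idea of making a cut strict by taking an extra step comes from [1]. Here the step must succeed although the leader can post neither $x$ nor $y$.

**Lemma 4 (Strict Cuts).** *Whenever line 4 makes a cut, $\langle\bar z(r'),p^*-x\rangle\ge5\theta$.*

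**Theorem 2 (Convergence of Cutting-Plane Extratâtonnement).** *The process is deterministic and natural, and depends only on $m$, $\varepsilon$ and $\delta$. In every $\delta$-continuous variationally stable economy, its prices are constant from round $O(m^2\log^2n)$ on and have gap at most $\varepsilon$, with $n$ as in (2).*

*Under Walras' law, with $K=0$, these prices form an $\varepsilon$-Walrasian equilibrium, and every price ever posted lies in $[n^{-2},n^4]$.*

If $z$ is $L$-Lipschitz with $L\ge1$, then $\delta(s)=s/L$ gives $n=O(mL^2/\varepsilon^2)$. Hölder continuity with a fixed exponent and constant $L$ likewise gives $\log n=O(\log(mL/\varepsilon))$.

### 4.3 Elastic Economies

Following [11], write $z$ as demand minus supply, both non-negative. The economy is **$B$-bounded** and **$\ell$-elastic** on $\Delta_m$ if each of these two functions, say $D$, satisfies $\|D\|_\infty\le B$ and
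$$\|D(q)-D(p)\|\le\ell\,\|D(p)\|\,\frac{\|q-p\|}{\|p\|_\infty}\qquad(p,q\in\Delta_m).$$

**Corollary 1 (Convergence in Elastic Economies).** *In every $B$-bounded, $\ell$-elastic, variationally stable economy, the process reaches gap at most $\varepsilon$, and stays there, within*
$$O\big(m^2\log^2(m+\ell+B+1/\varepsilon)\big)$$
*rounds. Moreover, one natural process that knows only $m$ attains this bound for its best iterate, simultaneously for all $\varepsilon>0$.*

**Remark (Computation).** Centroids are used only for brevity. Vaidya's method [19] finds a point of a convex subset of $[-1,1]^k$ containing a ball of radius $s$, using $O(k\log(2k/s))$ separation queries and polynomially many arithmetic operations. Until the leader stops, the proof of Theorem 2 separates every query from a fixed copy of $\Delta_m$ scaled by $\theta$. Substituting Vaidya's method therefore keeps the round bound and makes the leader's arithmetic polynomial.

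### 4.4 Unequal Prices Are Necessary

**Theorem 3 (Lower Bound for Moderate Prices).** *There is a constant $c'>0$ such that the following holds. Let $T$ and $m$ be as in Theorem 1, and let $\mu\in(0,1]$. For every randomized natural process on $2m$ commodities there is an economy that satisfies Walras' law, is $\delta$-continuous with $\delta(s)=s$, and has a Minty solution with all price ratios at most $3$, in which, with probability at least $1/2$, one of the following occurs during the first $T$ rounds:*

- *some normalized price $\hat p_j^{(t)}$ is below $\mu$;*
- *every posted vector has gap at least $c'\mu/(\sqrt T\log^8T)$.*

So a natural process that keeps normalized prices above $1/\operatorname{poly}(m)$ needs $\tilde\Omega(1/\varepsilon^2)$ rounds. One that takes $\operatorname{poly}(m,\log(1/\varepsilon))$ rounds must sometimes post normalized prices below $\varepsilon\cdot\operatorname{polylog}(1/\varepsilon)$. Under Walras' law, price ratios polynomial in $1/\varepsilon$ are therefore both necessary and sufficient.

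## 5 Discussion

Our process is natural in the informational sense of [11]. It uses memory and a common schedule, and its prices need not move in the direction of excess demand. Mirror extratâtonnement remains the more plausible description of actual markets. Theorem 3 quantifies the cost of one feature of such descriptions, namely moderate prices.

Theorem 2 concerns approximate solutions and does not assert convergence to an exact equilibrium. Like [11, Theorem 4.10], it needs continuity and variational stability on the closed simplex, so it does not cover the Scarf economy.

## 6 Conclusion

Under the Minty condition alone, natural methods cannot improve on the $1/\varepsilon^2$ rate of mirror extragradient by more than logarithmic factors. Homogeneity of excess demand reduces the cost to $O(m^2\log^2(m/\varepsilon))$ rounds in Lipschitz economies. We do not know whether either square can be removed.

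## A Related Work

**Algorithms for Walrasian Economies.** Under weak gross substitutes, logarithmic dependence on $1/\varepsilon$ is known for the ellipsoid method [9] and for ascending-price algorithms [5]. Both use the whole excess demand vector. Cole and Fleischer [10] obtain linear convergence of decentralized tâtonnement for substitutes under further elasticity conditions. Chaudhury et al. [7] remove the coupling caused by price normalization in markets for chores.

Encoding messages in actions is an established device in uncoupled learning [3, 13] and in multiplayer bandits [6]. Our additions are a channel derived from homogeneity and the treatment of sellers whom that channel cannot reach.

**Algorithms for Variational Inequalities.** Theorem 3.1 of [11] extends the extragradient analysis of Huang and Zhang [15]. The closest work to Theorem 2 is the centralized method of [1], which [18] extends to set-valued inclusions. The fixed-point bound behind Theorem 1 originates, for deterministic algorithms, in [14]. It does not apply directly under the Minty condition, where centralized algorithms are fast.

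## B Omitted Proofs for Section 3

**Proof of Theorem 1.** Set
$$d=\lceil C_0\ln T\rceil,\quad k=\lceil576\,d\ln(32T)\rceil,\quad m=(k+1)d,\quad \rho=(48T)^{-1/2},\quad\beta=\frac1{3\sqrt d}.$$
The constant $C_0$ is chosen so that $(k+1)T\le2^{\gamma d}$ for large $T$.

*Step 1: a hard unit field.* Let $\phi:[0,1]^d\to[0,1]^d$ be $\lambda$-Lipschitz in the sup norm, and let $\Pi$ be the Euclidean projection onto $[0,1]^d$. For $y\in\mathbb R^d$ and $s\in(0,1]$, define
$$v(y)=y-\phi(\Pi y),\qquad u(y)=\frac{v(y)}{\max\{\|v(y)\|,\varepsilon_0\}},\qquad u_s(y)=u(\sqrt d\,y/s).$$
These fields have three properties.

(i) $\|u_s\|\le1$, and $u_s$ is $O(d/s)$-Lipschitz. Indeed, $v$ is $(1+\lambda\sqrt d)$-Lipschitz, and $u$ is the projection of $v/\varepsilon_0$ onto the unit ball.

(ii) $\langle u_s(y),y\rangle\ge-s$. This follows from $\langle v(y),y\rangle=\|v(y)\|^2+\langle v(y),\phi(\Pi y)\rangle\ge-\sqrt d\,\|v(y)\|$.

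(iii) Evaluating $u_s$ takes one query to $\phi$, and a value of norm below $1$ reveals an $\varepsilon_0$-fixed point. Indeed, $\|u(y)\|<1$ implies $\|\Pi y-\phi(\Pi y)\|\le\|v(y)\|<\varepsilon_0$, because $\Pi$ is non-expansive and fixes $\phi(\Pi y)$.

*Step 2: the operator.* Split $x\in[-1,1]^m$ into blocks $x_0,\dots,x_k\in[-1,1]^d$. Given $\sigma_1,\dots,\sigma_k\in\{\pm\frac12\}^d$, let $x^*=(0,\sigma_1,\dots,\sigma_k)$. Put $W_0=1$ and, for $i\in[k]$,
$$\xi_i(x)=\beta\langle u_{1/k}(x_i),x_i-\sigma_i\rangle\in[-\tfrac12,\tfrac12],\qquad W_i=W_{i-1}(1-\xi_i).$$
Define $G$ blockwise by
$$G_0(x)=\rho\,u_\rho(x_0),\qquad G_i(x)=2\beta\rho^2\,W_{i-1}(x)\,u_{1/k}(x_i)\quad(i\in[k]).$$
By (ii) and telescoping,
$$\langle G(x),x-x^*\rangle\ge-\rho^2+2\rho^2\sum_{i=1}^kW_{i-1}\xi_i=\rho^2(1-2W_k).\tag{3}$$

Let $\chi(x)$ be the projection onto $[0,1]$ of
$$\min\Big\{-\log_2(2W_k),\ \min_{0\le i\le k}\big(-\log_2(\rho^2W_i)\big)\Big\}.$$
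Where $\chi>0$, we have $W_k<\frac12$ and $\rho^2W_i<1$ for all $i$. By (3), $x^*$ is therefore a Minty solution for $\chi G$. Also,
$$W_k\le\tfrac14\ \text{ and }\ \max_iW_i\le\tfrac1{2\rho^2}\quad\Longrightarrow\quad\chi=1.\tag{4}$$

By (i), $\xi_i$ is an $O(dk)$-Lipschitz function of $x_i$. By Cauchy–Schwarz, each $\ln W_i=\sum_{l\le i}\ln(1-\xi_l)$ is then $O(dk^{3/2})$-Lipschitz in $x$. So are $\chi$ and $\min\{1,\rho^2W_i\}$. For $i\ge1$,
$$\chi G_i=2\beta\cdot\chi\cdot\min\{1,\rho^2W_{i-1}\}\cdot u_{1/k}(x_i).$$
Since $G_0$ is $O(d)$-Lipschitz, every block of $\chi G$ is a product of at most four factors that are bounded by $1$ and $O(dk^{3/2})$-Lipschitz. Hence $\chi G$ is $\Lambda$-Lipschitz for some $\Lambda\ge1$ that depends only on $T$, with $\Lambda=O(dk^2)=O(\log^5T)$.

The operator $f=\chi G/\Lambda$ is thus $1$-Lipschitz, satisfies $\|f\|_\infty\le1$, and has the Minty solution $x^*$.

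*Step 3: an auxiliary run.* Draw the $\sigma_i$ independently and uniformly, and run the method for $T$ rounds against $G/\Lambda$. This is a randomized algorithm making $(k+1)T$ queries to $\phi$. By (iii) and [4], we can fix $\phi$ so that the event
$$E=\{\text{every value of }u_\rho\text{ and }u_{1/k}\text{ computed in the run has norm }1\}$$
has probability at least $3/4$.

Now condition on the method's seed. The block $G_i$ involves only $x_1,\dots,x_i$ and $\sigma_1,\dots,\sigma_{i-1}$. Because the method is natural, induction on time shows that *the whole trajectory of block $i$ is a function of $\sigma_1,\dots,\sigma_{i-1}$.*

Fix a round $t$ and evaluate all quantities at $x^{(t)}$. Let $\mathbb E_i$ denote expectation given $\sigma_1,\dots,\sigma_{i-1}$. Since $\sigma_i$ has mean zero, (ii) gives $\mathbb E_i\xi_i\ge-1/k$. Thus $W_i(1+1/k)^{-i}$ is a non-negative supermartingale starting at $1$. Ville's maximal inequality yields
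$$\Pr\Big[\max_iW_i>\tfrac1{2\rho^2}\Big]\le2e\rho^2<\tfrac1{8T}.\tag{5}$$

Let $I_i$ be the indicator of $\|u_{1/k}(x_i^{(t)})\|=1$. It is determined by $\sigma_1,\dots,\sigma_{i-1}$. When $I_i=1$, the conditional variance of $\xi_i$ is $\beta^2/4$, so $\mathbb E_i\xi_i^2\ge1/(36d)$. Taylor's theorem gives $\sqrt{1-s}\le1-s/2-s^2/16$ for $|s|\le\frac12$. Hence
$$\mathbb E_i\big[I_i\sqrt{1-\xi_i}\big]\le\exp\Big(\frac1{2k}-\frac1{576d}\Big).$$
Iterating gives $\mathbb E\big[\sqrt{W_k}\prod_iI_i\big]\le\sqrt e/(32T)$. By Markov's inequality,
$$\Pr\big[E\text{ and }W_k>\tfrac14\big]\le\frac{2\sqrt e}{32T}<\frac1{8T}.\tag{6}$$

Average over the seed and sum (5) and (6) over $t\le T$. By (4), with probability at least $1/2$, the event $E$ holds and $\chi(x^{(t)})=1$ for all $t\le T$.

*Step 4: the actual run.* On that event, the run against $f$ coincides with the auxiliary run, by induction on $t$. Let $x$ be any of its iterates. Obtain $x'\in[-1,1]^m$ from $x$ by replacing $x_0$ with $-u_\rho(x_0)$. By $E$ and (ii),
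$$\operatorname{gap}_f(x)\ge\langle f(x),x-x'\rangle=\frac\rho\Lambda\big(\langle u_\rho(x_0),x_0\rangle+1\big)\ge\frac{\rho(1-\rho)}\Lambda\ge\frac{c}{\sqrt T\log^5T}.$$
By averaging, some fixed choice of $\sigma$ gives this conclusion with probability at least $1/2$ over the seed. ∎

## C Omitted Proofs for Section 4

### C.1 Communication through Prices

**Proof of Lemma 1.** If $p_k\ge np_i$ for all $i\ne k$, then $\|\hat p-e_k\|_1\le2m/n\le\delta(\theta)$. By homogeneity, $\|z(p)-z(e_k)\|_\infty\le\theta$.

If the bit is $1$, this applies to the sender $k$ in both rounds. Both observations are within $\theta$ of $z_j(e_k)$, so they differ by at most $2\theta$.

If the bit is $0$, the first observation is $z_j(q)$. In the second round the listener's price dominates, so its observation is within $\theta$ of $c_j$. Since $q$ rouses $j$, the two observations differ by more than $2\theta$. ∎

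**Proof of Lemma 2.** Candidates decode correctly over $b$ by Lemma 1. So the first candidate becomes the leader, and no later one does. For the same reason, the leader decodes every upward pass.

Nobody sends in an outsider's downward window. Its first two slots consist of identical price vectors, so the outsider decodes equal bits and rejects. An outsider $i$ therefore has $r_i=b_i$ and $q_i^j=b_i$ for all $j$. If there is no leader, this applies to every seller.

We show by induction that $q^j$ is a background that rouses $j$, for every member $j$. This holds for the leader, whose background is $b$. Suppose $a$ is admitted in a trial $r$. By the inductive hypothesis and Lemma 1, every current member $i$ receives the name $a$ and sets $q_i^a=r_i$. Every outsider $i$, including $a$, already has $q_i^a=b_i=r_i$. Hence $q^a=r$, which lies in $[1/R,R]^m$, rouses $a$, and is never changed again. Lemma 1 now gives correct delivery of all downward messages.

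Finally, each pass consists of $m$ windows of $O(\log n)$ rounds, and calibration and election take $O(m)$ rounds. ∎

### C.2 Merging and Cutting

**Proof of Lemma 3.** (a) Let $a_j=\lfloor nx_j\rfloor+1$. Then $\|a/n-x\|_1\le m/n$, so (1) gives $\|\hat a-x\|_1\le2m/n$.

Put $r^0=\frac{b(A)}{a(A)}\,\pi a$, or $r^0=a$ if $A=\emptyset$. The leader can compute this vector from the registered $\kappa_j$. Its normalization is $\pi\hat a$, and $r_j^0=b_j$ for $j\in A$.

For $A\neq\emptyset$, both $a_j$ and $a(A)$ lie in $[1,2n]$, and $n^{-K}\le b(A)\le mn^K$. Since $n\ge4m$, all entries of $r^0$ lie in $[1/R,R]$. This also holds for $A=\emptyset$.

Round the members' entries down to quotes, and call the result $r$. Each entry changes by a fraction at most $1/n$. By (1) and the non-expansiveness of $\pi$,
$$\|\hat r-\pi x\|_1\le2/n+2m/n\le\delta(\theta).$$

(b) Assume $A\ne\emptyset$, since otherwise $\pi$ is the identity. Let $\bar c=\max_{j\in A}\kappa_j/n$. Every $j\in A$ has $h_j\le\bar c+1/n+3\theta$. Those with maximal $\kappa_j$ have $h_j\ge\bar c-3\theta$. The others carry at most a fraction $m/n$ of $b(A)$, because each of their base prices is at most $1/n$ times the largest. As $|h_j|\le1$,
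$$\sum_{j\in A}\frac{b_j}{b(A)}h_j\ \ge\ \bar c-3\theta-\frac{2m}n\ \ge\ \max_{j\in A}h_j-6\theta-\frac{2m+1}n\ \ge\ \max_{j\in A}h_j-7\theta .$$
Multiply by $x(A)\le1$ and add $\sum_{j\in S}h_jx_j$. ∎

**Proof of Lemma 4.** Let $g=z(r)$ and $h=z(r')$. Nobody is admitted between the two trials, so both use the same $\pi$. Rounding errors lie in $[0,1/n)$, and $1/n\le\theta$. Since the test in line 2 failed,
$$g_i-\langle g,\hat r\rangle\ge\varepsilon-2\theta .$$

We have $\|\pi y-\pi x\|_1\le2\alpha=\delta(\varepsilon/8)$, and the trials implement $x$ and $y$. Therefore $\|h-g\|_\infty\le\varepsilon/8+2\theta$. Using also $\|\hat r-\pi x\|_1\le\theta$,
$$h_i-\langle h,\pi x\rangle\ge\varepsilon-2\theta-2(\varepsilon/8+2\theta)-\theta=\tfrac34\varepsilon-7\theta .$$

No outsider is roused by $r'$, so Lemma 3(b) applies to $h$. Use variational stability at $\hat r'$, and then Lemma 3(b) at $x$ and at $e_i$:
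$$\begin{aligned}
\langle h,p^*\rangle&\ge\langle h,\hat r'\rangle\ge\langle h,\pi y\rangle-\theta\\
&=\langle h,\pi x\rangle+\alpha\big(\langle h,\pi e_i\rangle-\langle h,\pi x\rangle\big)-\theta\\
&\ge\langle h,x\rangle-7\theta+\alpha\big(\tfrac34\varepsilon-14\theta\big)-\theta .
\end{aligned}$$
Since $\frac34\alpha\varepsilon=15\theta$ and $14\alpha\le1$, we get $\langle h,p^*-x\rangle\ge6\theta$. Replacing $h$ with $\bar z(r')$ loses at most $1/n\le\theta$. ∎

### C.3 Convergence

**Proof of Theorem 2.** The schedule is fixed in advance, and each seller knows the round number from the length of its history. Every price is computed from the seller's own observations and the bits decoded from them. The process is therefore natural.

Suppose there is no candidate. Then the final prices are $b$, by Lemma 2. Apply Lemma 3(b) with $A=[m]$, $h=z(b)$ and $x=e_j$. Since $\pi e_j=\hat b$ for every $j$, we get $\operatorname{gap}(b)\le7\theta\le\varepsilon$.

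Suppose there is a leader. If it stops at $r$, then $\operatorname{gap}(r)\le\varepsilon-\theta+1/n\le\varepsilon$, and the final prices are $r$. It remains to show that it stops.

Let $C^*=(1-\theta)p^*+\theta\Delta_m$. Every $v\in C^*$ has $\|v-p^*\|_1\le2\theta$, and $\|\bar z(r')\|_\infty\le1$. By Lemma 4, each cut satisfies
$$\langle\bar z(r'),v-x\rangle\ge3\theta>0\qquad\text{for all }v\in C^*.$$
So each cut is a proper halfspace in the affine hull of $\Delta_m$, and $C^*\subseteq C$ throughout.

After $J$ cuts, Grünbaum's theorem gives $\theta^{m-1}\le(1-1/e)^J$. Hence $J\le3m\ln(1/\theta)$. An iteration that does not stop makes either a cut or an admission, and there are at most $m-1$ admissions. The leader therefore stops within $N$ iterations.

By Lemma 2 and $1/\theta\le n$, the number of rounds is $O(Nm\log n)=O(m^2\log^2n)$. When $K=0$, there is no calibration, and all posted prices lie in $[1/R,n^2R]=[n^{-2},n^4]$. ∎

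**Proof of Corollary 1.** On $\Delta_m$ we have $\|p\|_\infty\ge1/m$ and $\|D(p)\|\le\sqrt m\,B$. Thus $\|z\|_\infty\le B$ and
$$\|z(p)-z(q)\|_\infty\le LB\,\|p-q\|_1,\qquad L=\max\{1,2m^{3/2}\ell\}.$$
For the first claim, apply Theorem 2 to $z/B$ with $\delta(s)=s/L$ and accuracy $\min\{1,\varepsilon/B\}$.

For the second, let $M_i=m^{2^i}$. In phase $i=1,2,\dots$, run the opening and the $2N$ trials on $z/M_i$, with $\delta(s)=s/M_i$ and accuracy $M_i^{-2}$. If $M_i$ is too small, a seller may meet an undefined instruction. It then posts $1$ until the phase ends.

Phase $i$ has a fixed length $O(m^2\log^2M_i)$, and these bounds grow geometrically. The first phase with $M_i\ge\max\{B,L,1/\varepsilon\}$ posts a vector with gap at most $1/M_i\le\varepsilon$. For that phase, $M_i\le\max\{m,B,L,1/\varepsilon\}^2$, which gives the bound. ∎

### C.4 The Lower Bound for Moderate Prices

**Proof of Theorem 3.** Let $f$ be any operator with the properties listed in Theorem 1, with Minty solution $x^*$. For $p\in\Delta_{2m}$ and $j\in[m]$, put
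$$w_j=p_j+p_{m+j},\qquad s_j=p_j/w_j,\qquad x_j=2s_j-1,\qquad\omega=\min\{\mu,w_1,\dots,w_m\}.$$
Set $z(p)=0$ if $\omega=0$, and otherwise
$$z_j(p)=-\tfrac\omega4(1-s_j)f_j(x),\qquad z_{m+j}(p)=\tfrac\omega4\,s_jf_j(x).\tag{7}$$
Extend $z$ by homogeneity. Walras' law holds within each pair of commodities.

*Variational stability.* Let $p_j^*=(1+x_j^*)/(2m)$ and $p_{m+j}^*=(1-x_j^*)/(2m)$. The price ratios of $p^*$ are at most $3$, and
$$\langle z(p),p^*-p\rangle=\langle z(p),p^*\rangle=\frac\omega{8m}\langle f(x),x-x^*\rangle\ge0 .$$

*Continuity.* Write $z=\frac\omega4Z(s)$. Then $\|Z\|_\infty\le1$ and $\|Z(s)-Z(s')\|_\infty\le3\|s-s'\|_1$. Suppose $\omega(p),\omega(q)>0$. The identity
$$w_j(p)\big(s_j(p)-s_j(q)\big)=(p_j-q_j)(1-s_j(q))-(p_{m+j}-q_{m+j})\,s_j(q)$$
gives $\omega(p)\|s(p)-s(q)\|_1\le\|p-q\|_1$. Therefore
$$4\|z(p)-z(q)\|_\infty\le|\omega(p)-\omega(q)|+3\omega(p)\|s(p)-s(q)\|_1\le4\|p-q\|_1 .$$
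If $\omega$ vanishes at $p$ or $q$, the term $|\omega(p)-\omega(q)|$ alone bounds the left side.

*Reduction.* The given process defines a natural method on $[-1,1]^m$, independently of $f$. Coordinate $j$ simulates sellers $j$ and $m+j$. It plays $x_j=2s_j-1$, or $0$ if both prices vanish, and returns to them the values (7) with $\omega=\mu$. Choose $f$ to be hard for this method, as in Theorem 1.

While all normalized prices are at least $\mu$, we have $\omega=\mu$ and the simulation is exact. In those rounds, by Walras' law,
$$\operatorname{gap}_f(x)=\sum_{j=1}^m2\max\{s_jf_j(x),-(1-s_j)f_j(x)\}=\frac8\mu\sum_{j=1}^m\max\{z_j(p),z_{m+j}(p)\}\le\frac{8m}\mu\operatorname{gap}(p).$$
Theorem 1 and $m=O(\log^3T)$ complete the proof. ∎
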